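# Communities from Local Rules

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A local rule draws a random cut by letting every vertex pick a side as a function of a few independent random bits. We determine how much sparser such a cut can be than the small communities that seed expansion looks for. Suppose that every vertex picks each side with probability 1/2, that the bits held by any one vertex are read by a set of volume at most $k$, and that an expected fraction $\phi\le 1/2$ of the edges is cut. We turn the rule into a seed expansion method which, from a random starting vertex, returns a connected community of volume at most $k$ and expected conductance $O(\phi\sqrt{\log(1/\phi)})$. Earlier arguments give $O(\sqrt\phi)$ and $O(\phi\log(1/\phi))$.

We then show that the new bound is optimal. For every small $\phi$ there are arbitrarily large bounded-degree graphs that carry such a rule with $k$ constant, and in which every set below a fixed fraction of the total volume has conductance $\Omega(\phi\sqrt{\log(1/\phi)})$. The upper bound also has versions for biased rules, for random cuts of bounded mean-square sensitivity, and for factors of i.i.d. on Cayley graphs.

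**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory; G.3 [Probability and Statistics]: Probabilistic Algorithms

**General Terms:** Algorithms, Theory

**Keywords:** seed expansion, graph conductance, local algorithms, martingales, high-dimensional expanders

## 1. INTRODUCTION

In this paper we ask how much is lost by treating seed expansion as the basic operation of local graph partitioning. Andersen and Lang [2] proposed that growing a community around a seed should be studied as a primitive. Spielman and Teng [17] had already built balanced cuts by repeating such a step. Later work improved its guarantees with PageRank [1], evolving sets [3] and flows [16], and recently brought the running time of the PageRank method down to almost linear in the target volume [12].

These seed expansion guarantees all assume that a small community with low conductance exists. There are other local ways to cut a graph, and they make no reference to communities. One can give every vertex a random sign, average the signs for several steps, round, and repair the result by local optimization. The pieces of the resulting cut may be as large as the graph. It is natural to ask whether such a procedure can succeed in a graph where seed expansion has nothing to find.

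We model these procedures as *local rules*. Vertices own independent random bits, and each vertex picks a side by an arbitrary function of the bits that it reads. The rule has *reach* $k$ if the readers of any one owner's bits have volume at most $k$. It is *unbiased* if every vertex picks each side with probability 1/2. Some condition of this kind is needed, since otherwise a rule could ignore its bits and output a stored cut.

For unbiased rules that cut an expected fraction $\phi\le1/2$ of the edges, we answer the question up to a constant factor. Every such rule can be converted into a seed expansion method whose communities have volume at most $k$ and expected conductance $O(\phi\sqrt{\log(1/\phi)})$, when the starting vertex is drawn in proportion to its degree. This is shown in section 2.4, together with a version for biased rules in which volume is weighted by variance. In section 3 we construct graphs where the factor $\sqrt{\log(1/\phi)}$ is necessary, even if the communities may be far larger than $k$.

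Section 2.5 replaces locality by a bound on mean-square sensitivity. One case concerns a random target set whose members are disclosed one seed at a time. If single seeds change our estimate of the target by little, then the graph must contain many small communities.

### 1.1 Discussion of earlier methods

Two known arguments extract a small community from an unbiased local rule.

The first is spectral, and was used for factors of i.i.d. by Lyons and Nazarov [15]. Expand each vertex's decision in the Fourier basis. Each nonconstant coefficient, viewed as a function of the vertex, has support of volume at most $k$, and one of these functions has Rayleigh quotient $O(\phi)$. A sweep then gives conductance $O(\sqrt\phi)$.

The second is the entropy method of Csóka, Harangi and Virág [5], which is the closest earlier work that we know. Their inequality bounds the joint entropies along edges from below, in terms of the entropies at vertices and the expansion of the sets that share a random input. For unbiased rules it gives conductance $O(\phi\log(1/\phi))$. It does not decide whether any unbounded loss is necessary.

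Our upper bound reveals the bits in order and lets each vertex stop at a random bit, at a rate set by how much that bit moves its prediction. The owner of this bit becomes its seed. Stopping keeps one of the two factors in a Cauchy–Schwarz inequality free of logarithms, and this is the source of the improvement.

Several ingredients are borrowed. Analyzing Boolean functions along martingale paths follows Eldan and Gross [7]. Lemma 2 is a standard entropy estimate of the kind used in [9]. Shared random thresholds come from correlated rounding [11], and we remove bias by von Neumann's method [18].

The lower bound uses the high-dimensional expanders of Kaufman and Oppenheim [10]. That these behave like product spaces is well known (see [8]), and they were recently connected to sparsest cut by Ebrahimnejad and Oveis Gharan [6]. A gap between the best direction and an average direction also underlies the results on vertex expansion in [14]. Our way of expressing such a gap with edges was suggested by Lindenstrauss's averaging argument for nonlinear projections [13].

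## 2. FROM RULES TO SEEDS

Sections 2.2 and 2.3 show how two similar Boolean functions can agree on a bit that matters to both. Sections 2.4 and 2.5 use this to build communities.

### 2.1 Notation

Graphs are undirected and unweighted, have no isolated vertices, and are finite except in Corollary 2. We write $d(u)$ for the degree of $u$, $\mathrm{Vol}(S)$ for the sum of the degrees in $S$, and $\partial(S)$ for the set of edges leaving $S$. Our interest is in small sets, so we define conductance by

$$\phi(S)=|\partial(S)|/\mathrm{Vol}(S).$$

Let

$$\psi(x)=x\sqrt{\ln(e/x)}\qquad(0<x\le1),$$

with $\psi(0)=0$ and $\psi(x)=1$ for $x\ge1$. This function is concave and nondecreasing. In particular, $\psi(cx)\le c\,\psi(x)$ for $c\ge1$.

Given a random set of vertices $X$, let $f_u$ be the indicator of $u\in X$, and put

$$\nu_u=\mathrm{Var}(f_u),\qquad \delta_{uv}=\Pr[f_u\ne f_v],\qquad W=\sum_u d(u)\nu_u .$$

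We assume $W>0$, and define the conductance of the random set to be

$$\phi=\frac{\mathbb E|\partial(X)|}{2W}.$$

If $X$ is unbiased, then $W=\mathrm{Vol}(G)/4$ and $\phi$ is the expected fraction of edges cut.

A *local rule* consists of independent uniform bits in $\{-1,1\}$, each owned by a vertex, and of functions $f_u$, each depending on a fixed finite set of these bits. We say that $u$ *reads* those bits. The functions may depend on the graph in any way. The rule has *reach* $k$ if, for every owner, the vertices that read at least one of its bits have volume at most $k$.

### 2.2 Revealing bits and stopping

Let $\omega_1,\omega_2,\dots$ be independent uniform bits, and let $f$ be a measurable function of them with values in $\{0,1\}$. The martingale $M_i=\mathbb E[f\mid\omega_1,\dots,\omega_i]$ has increments

$$M_i-M_{i-1}=\omega_i\,a_i(f),\qquad a_i(f)=\mathbb E[\omega_i f\mid \omega_1,\dots,\omega_{i-1}].$$

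The coefficient $a_i(f)$ is linear in $f$ and has absolute value at most $1/2$.

Let $U_1,U_2,\dots$ be independent uniform thresholds in $[0,1]$, independent of the bits. Define

$$\tau(f)=\min\{i: U_i<a_i(f)^2\},$$

with $\tau(f)=\infty$ if there is no such $i$. The same bits and thresholds are used for every function. A function never stops at a bit on which it does not depend. Let $\mathcal F_i$ be generated by the first $i$ bits and the first $i$ thresholds.

**Lemma 1.** $\Pr[\tau(f)<\infty]\ge\frac45\mathrm{Var}(f)$.

*Proof.* Write $\tau=\tau(f)$ and $M_\infty=f$. Since $\Pr[\tau=i\mid\mathcal F_{i-1}]=1_{\tau\ge i}\,a_i(f)^2$, orthogonality of martingale increments gives

$$\Pr[\tau<\infty]=\mathbb E\sum_{i\le\tau}a_i(f)^2=\mathbb E(M_\tau-M_0)^2 .$$

The rest of the variance is

$$\mathbb E(f-M_\tau)^2=\mathbb E[M_\tau(1-M_\tau)]\le\tfrac14\Pr[\tau<\infty].$$

Adding the two proves the lemma. □

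**Lemma 2.** *Let $h$ be an indicator function with mean $\delta$, and let $H_i=\mathbb E[h\mid\omega_1,\dots,\omega_i]$. Then, reading $0/0$ as $0$,*

$$\mathbb E\sum_i\frac{a_i(h)^2}{H_{i-1}}\le2\delta\ln(1/\delta).$$

*Proof.* For $|x|\le1$ we have $(1+x)\ln(1+x)+(1-x)\ln(1-x)\ge x^2$. Taking $x=a_i(h)/H_{i-1}$ gives

$$\mathbb E[H_i\ln H_i\mid\mathcal F_{i-1}]-H_{i-1}\ln H_{i-1}\ \ge\ \frac{a_i(h)^2}{2H_{i-1}}.$$

Take expectations and sum over $i$, using $H_0=\delta$ and $H_i\ln H_i\le0$. □

### 2.3 Agreement between two functions

The following lemma is the main step of the upper bound.

**Lemma 3.** *If $f$ and $g$ take values in $\{0,1\}$ and $\Pr[f\ne g]=\delta$, then*

$$\Pr[\tau(f)\ne\tau(g)]\le3\psi(\delta).$$

*Proof.* Let $T=\min(\tau(f),\tau(g))$ and $b_i=\max(|a_i(f)|,|a_i(g)|)$. The stopping times differ exactly when, for some $i$, we have $T\ge i$ and $U_i$ falls between $a_i(f)^2$ and $a_i(g)^2$. Therefore

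$$\Pr[\tau(f)\ne\tau(g)]=\mathbb E\sum_i1_{T\ge i}\,|a_i(f)^2-a_i(g)^2|\le2\,\mathbb E\sum_i1_{T\ge i}\,b_i\,|a_i(f)-a_i(g)|. \tag{1}$$

Write $f-g=h_1-h_2$, where $h_1$ and $h_2$ are indicators with means $\delta_1+\delta_2=\delta$. Let $h$ be either of them, with martingale $H_i$.

The event $T=i$ is determined by $\mathcal F_{i-1}$ and $U_i$. Given these, the mean of $h$ is $H_{i-1}$. Given only $\mathcal F_{i-1}$, the event has probability $1_{T\ge i}\,b_i^2$. Hence

$$\mathbb E\sum_i1_{T\ge i}\,b_i^2H_{i-1}=\sum_i\mathbb E[h\,1_{T=i}]\le\mathbb Eh. \tag{2}$$

Note that $a_i(h)=0$ whenever $H_{i-1}=0$. By Cauchy–Schwarz, Lemma 2 and (2),

$$\mathbb E\sum_i1_{T\ge i}\,b_i\,|a_i(h_j)|\le\sqrt{2\delta_j\ln(1/\delta_j)}\cdot\sqrt{\delta_j}\qquad(j=1,2).$$

The function $x\sqrt{\ln(1/x)}$ is concave on $[0,1]$. So (1) is at most $2\sqrt2\,\delta\sqrt{\ln(2/\delta)}$, which is at most $3\psi(\delta)$. □

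### 2.4 Communities from a local rule

**Theorem 1.** *For any local rule there is a random map $s$ that assigns to each vertex $u$ with $\nu_u>0$ the owner of a bit read by $u$, such that for any two such vertices,*

$$\Pr[s(u)\ne s(v)]\le15\,\psi\!\left(\frac{\delta_{uv}}{\max(\nu_u,\nu_v)}\right).$$

*The seed $s(u)$ is determined by the function $f_u$ and by independent random variables attached to the bits that $u$ reads.*

*Proof.* We first remove the bias. A *trial* consists of two fresh copies $\omega',\omega''$ of all the bits. It is *decisive* for $u$ if $f_u(\omega')\ne f_u(\omega'')$, which has probability $2\nu_u$. Run an infinite sequence of trials, and let $F_u$ be the value of $f_u(\omega')$ in the first trial that is decisive for $u$. By symmetry, $F_u$ has mean $1/2$.

Consider the first trial that is decisive for at least one of $u$ and $v$. If $f_u$ and $f_v$ agree on both copies in this trial, then $F_u=F_v$. Thus

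$$\Pr[F_u\ne F_v]\le\frac{2\delta_{uv}}{2\max(\nu_u,\nu_v)}. \tag{3}$$

Give each original bit an independent uniform tag, and order the copied bits by trial, then by copy, then by tag. Give each copied bit a threshold. Copies of bits that $u$ does not read have coefficient zero in $F_u$ and do not affect its other coefficients. So $u$ can find the bit at which $F_u$ stops from the copies of its own bits alone. For fixed tags, Lemmas 1 and 3 apply to the sequence of copies of the bits read by $u$ or $v$.

Call this whole experiment a *round*, and run independent rounds. In the first round in which $F_u$ stops, let $s(u)$ be the owner of the bit at whose copy it stops.

By Lemma 1, $F_u$ stops in a given round with probability at least $1/5$. Consider the first round in which at least one of $F_u,F_v$ stops. If both stop at the same bit, then $s(u)=s(v)$. Therefore

$$\Pr[s(u)\ne s(v)]\le5\Pr[\tau(F_u)\ne\tau(F_v)],$$

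and the theorem follows from Lemma 3 and (3). □

Define the *community of $u$* to be the connected component containing $u$ of the subgraph induced by $\{v:s(v)=s(u)\}$. Its members all read a bit owned by $s(u)$, so its volume is at most the reach.

**Corollary 1.** *Consider a local rule with reach $k$ and conductance $\phi$.*

1. *If the rule is unbiased and $u$ is drawn in proportion to its degree, then the community of $u$ has expected conductance at most $60\,\psi(\phi)$.*
2. *Whether or not the rule is unbiased, the graph has a connected set of volume at most $k$ and conductance at most $62\,\psi(\phi)$.*

*Proof.* In the unbiased case the communities partition the graph. For any partition, the degree-weighted average conductance of the part containing $u$ equals the fraction of edges joining different parts. By Theorem 1 and concavity, this fraction has mean at most $15\psi(4\phi)\le60\psi(\phi)$.

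For the second claim we may assume $\phi\le1$, since otherwise any single vertex with $\nu_u>0$ will do. For an owner $z$ and a level $\theta>0$, let

$$S(z,\theta)=\{u:\nu_u>\theta,\ s(u)=z\}.$$

Then $\int_0^\infty\sum_z\mathrm{Vol}(S(z,\theta))\,d\theta=W$. An edge $\{u,v\}$ contributes

$$|\nu_u-\nu_v|+2\min(\nu_u,\nu_v)\,1_{s(u)\ne s(v)}$$

to $\int_0^\infty\sum_z|\partial(S(z,\theta))|\,d\theta$.

Put $m_{uv}=\max(\nu_u,\nu_v)$ and ignore edges with $m_{uv}=0$, which contribute nothing. Since $|\nu_u-\nu_v|\le\delta_{uv}$, the mean contribution of an edge is at most $\delta_{uv}+30\,m_{uv}\psi(\delta_{uv}/m_{uv})$. Over all edges, $\sum m_{uv}\le W$ and $\sum\delta_{uv}\le2W\phi$. By concavity the mean of the boundary integral is at most

$$W\bigl(2\phi+30\psi(2\phi)\bigr)\le62\,W\psi(\phi).$$

So for some outcome, some nonempty $S(z,\theta)$ has conductance at most $62\psi(\phi)$. One of its connected components does too. □

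The same argument applies to infinite symmetric graphs. A *factor of i.i.d.* on a Cayley graph is a random set obtained from independent uniform vertex labels by a measurable map that commutes with the group action.

**Corollary 2.** *Let $G$ be a locally finite Cayley graph, and let $h$ be the infimum of $\phi(S)$ over its finite nonempty sets. Suppose that a factor of i.i.d. has density $p\in(0,1)$ and cuts a uniformly chosen edge at the identity with probability $\delta$. Then*

$$h\le15\,\psi\!\left(\frac{\delta}{p(1-p)}\right).$$

*Proof.* Approximate the decision at the identity by a function of finitely many binary digits of the labels, and translate this function to all vertices. Since $\psi$ is continuous, it is enough to treat such a local rule.

The proof of Theorem 1 considers only two vertices at a time, so it still applies. It gives an invariant random partition into finite sets. Let each vertex spread its number of cut edges evenly over its part. By the mass transport principle [4], the expected fraction of cut edges at the identity equals the expected conductance of the identity's part, which is at least $h$. Theorem 1 and concavity finish the proof. □

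### 2.5 Communities without locality

In a graph of small diameter, a bit may be read by most vertices and still affect few of them. The next theorem covers this situation. Its second hypothesis involves no algorithm, and measures how much each newly disclosed seed changes our knowledge of the set.

**Theorem 2.** *Let $X$ be a random set with conductance $\phi$ that cuts an expected fraction $\delta>0$ of the edges. Suppose that one of the following holds.*

1. *$X$ is a function of finitely many independent uniform bits. If $X^{(i)}$ is the set obtained by flipping bit $i$, then*
$$\sum_i\mathbb E\bigl[\mathrm{Vol}(X\triangle X^{(i)})^2\bigr]\le kW.$$
2. *There is an ordering $v_1,\dots,v_n$ of the vertices for which the probabilities $\pi_j(u)=\Pr[u\in X\mid f_{v_1},\dots,f_{v_j}]$ satisfy*
$$\sum_j\mathbb E\Bigl[\Bigl(\sum_ud(u)\,|\pi_j(u)-\pi_{j-1}(u)|\Bigr)^2\Bigr]\le kW.$$

*Then the graph contains disjoint sets of total volume at least $W/4$, each with volume at most $8k$ and conductance at most $40\,\phi\sqrt{\ln(e/\delta)}$. If $X$ is unbiased, these sets cover at least $1/16$ of the volume and have conductance at most $40\,\psi(\phi)$.*

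*Proof.* We first express $X$ as a function of a sequence of bits so that the quantities $Y_i=\sum_ud(u)|a_i(f_u)|$ satisfy

$$\sum_i\mathbb EY_i^2\le kW. \tag{4}$$

Under the first hypothesis we use the given bits. Then $Y_i\le\frac12\mathbb E[\mathrm{Vol}(X\triangle X^{(i)})\mid\omega_1,\dots,\omega_{i-1}]$, and (4) follows from Jensen's inequality.

Under the second, we generate $f_{v_1},f_{v_2},\dots$ in order. To generate $f_{v_j}$, read fresh bits as the binary digits of a uniform number until its comparison with $\pi_{j-1}(v_j)$ is settled. This takes finitely many bits almost surely.

Condition on the earlier stages, and suppose that $f_{v_j}$ is not yet determined, since otherwise stage $j$ contributes nothing. Let $p_b(u)$ be the conditional probability of $u\in X$ given also that $f_{v_j}=b$, and let $\beta=\sum_ud(u)|p_1(u)-p_0(u)|$. For each bit $i$ read during stage $j$,

$$a_i(f_u)=a_i(f_{v_j})\,\bigl(p_1(u)-p_0(u)\bigr).$$

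So the sum of $Y_i^2$ over this stage has conditional mean $\beta^2$ times the conditional variance of $f_{v_j}$. This is also the conditional second moment of $\sum_ud(u)|\pi_j(u)-\pi_{j-1}(u)|$, which proves (4).

Now run the stopping procedure once, and let $C_i=\{u:\tau(f_u)=i\}$. These sets are disjoint. By Lemma 1 their expected total volume is at least $4W/5$.

Every $u\in C_i$ has $|a_i(f_u)|>\sqrt{U_i}$, so $\mathrm{Vol}(C_i)\le Y_i/\sqrt{U_i}$. Since $U_i$ is independent of $Y_i$, the sets of volume greater than $8k$ have expected total volume at most

$$\sum_i\mathbb E\int_0^{(Y_i/8k)^2}\frac{Y_i}{\sqrt x}\,dx=\sum_i\frac{\mathbb EY_i^2}{4k}\le\frac W4 .$$

By Lemma 3 and concavity,

$$\mathbb E\sum_i|\partial(C_i)|\le6\,|E|\,\psi(\delta)=12\,W\phi\sqrt{\ln(e/\delta)}.$$

So the sets whose conductance exceeds the stated bound have expected total volume at most $3W/10$. Discarding both kinds leaves expected volume at least $(\frac45-\frac14-\frac3{10})W=W/4$. □

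## 3. GRAPHS WHERE THE LOSS IS NECESSARY

### 3.1 Outline of the construction

Each vertex will take a weighted vote among $N$ bits. Lowering one weight to zero changes the vote with probability about $1/\sqrt N$, and that bit can then be exchanged for another. We arrange the bits so that a substantial part of any small set can leave the set through a single exchange.

The difficulty is that the useful exchange depends on the set. Providing separate edges for all $N$ choices would make the rule cut $N$ times too many edges. We therefore give each vertex a table of small corrections, with one entry for each outcome of its bits up to sign. Edges that alter one table entry can imitate a change in any of the $N$ weights. The rule pays for these edges only once.

Throughout this section $N$ is a sufficiently large integer, and

$$\kappa=\tfrac15(20N)^{-N},\qquad\lambda=\kappa N^{-3/2}.$$

### 3.2 Tuples of sites

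We use the following theorem of Kaufman and Oppenheim [10].

*For every $N\ge3$ and $\lambda'>0$ there are a constant $Q$ and arbitrarily large pure $N$-partite simplicial complexes of dimension $N-1$ with two properties. Every vertex lies in at most $Q$ top faces. For every face with at most $N-2$ vertices, including the empty face, the random walk on the graph of its link has second largest eigenvalue at most $\lambda'$. Here the edges of a link are weighted by the number of its top faces that contain them.*

Take $\lambda'=\lambda/N$. We call the vertices of the complex *sites*. We write a top face as a tuple $w=(w_1,\dots,w_N)$ with one site from each part, and give the set $\mathcal T$ of tuples the uniform distribution. It has the following property.

**(P)** After conditioning on the values of any set of coordinates, any functions of two different remaining coordinates have correlation at most $\lambda$.

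To see this, suppose that $m$ coordinates remain, and let $g(w_i)$ and $h(w_j)$ have mean zero and variance one. Consider the function on the link that equals $g$ on part $i$, equals $h$ on part $j$, and vanishes elsewhere. It has mean zero and Rayleigh quotient $\mathbb E[gh]/(m-1)$ for the walk. Hence $\mathbb E[gh]\le N\lambda'$.

An *$i$-line* is a maximal set of tuples that agree outside coordinate $i$. Let $E_i$ be the operator that averages over $i$-lines. Norms in this subsection are those of $L^2(\mathcal T)$.

**Lemma 4.** *For every function $h$ on $\mathcal T$, we have $\|E_N\cdots E_1h-\mathbb Eh\|\le\kappa\|h\|$.*

*Proof.* Let $\Pi_j$ be conditional expectation given $w_{j+1},\dots,w_N$, so that $\Pi_0$ is the identity and $\Pi_N=\mathbb E$. Put $g=\Pi_{j-1}h-\Pi_jh$. Then $\Pi_jg=0$, $\|g\|\le\|h\|$, and $(E_j\Pi_{j-1}-\Pi_j)h=E_jg$.

Fix $w_{j+1},\dots,w_N$, so that $g$ depends only on $w_j$. Reveal $w_1,\dots,w_{j-1}$ in turn. The conditional mean of $g$ is a martingale that starts at $0$ and ends at $E_jg$. By (P), the conditional variance of each increment is at most $\lambda^2$ times the current conditional variance of $g$. Thus $\|E_jg\|^2\le N\lambda^2\|h\|^2$.

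The operators $E_i$ are contractions, so the lemma follows from the identity

$$E_N\cdots E_1-\Pi_N=\sum_{j=1}^NE_N\cdots E_{j+1}\,(E_j\Pi_{j-1}-\Pi_j).\qquad\square$$

The next lemma says that a function with small support cannot be nearly constant in all directions at most of its mass. It is essential that the constant does not depend on $N$.

**Lemma 5.** *Let $\rho\ge0$ be nonzero on at most a $\kappa^2$ fraction of $\mathcal T$. For each $i$, let $\sigma_i\ge0$ be constant on every $i$-line. Then*

$$\mathbb E\max_i|\rho-\sigma_i|\ge\tfrac14\,\mathbb E\rho .$$

*Proof.* Let $\epsilon=\max_i|\rho-\sigma_i|$, and suppose that $\mathbb E\epsilon<\frac14\mathbb E\rho$. Let $R_0=\{w:\epsilon(w)<\rho(w)/2\}$. Outside $R_0$ we have $\rho\le2\epsilon$, so $\mathbb E[\rho1_{R_0}]>\frac12\mathbb E\rho$. On $R_0$ we have $\rho/2\le\sigma_i\le3\rho/2$ for every $i$. In particular, the values of $\rho$ at two points of $R_0$ on a common line differ by a factor of at most 3.

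Put $\gamma=1/(10N)$, and for $j=1,\dots,N$ define

$$R_j=\{w\in R_{j-1}:(E_j1_{R_{j-1}})(w)\ge\gamma\}.$$

Step $j$ removes less than a $\gamma$ fraction of any $j$-line, and $\rho\le2\sigma_j$ at the removed points. So the mass of $\rho$ removed in this step is at most

$$2\gamma\,\mathbb E\sigma_j\le2\gamma(\mathbb E\rho+\mathbb E\epsilon)\le\frac{\mathbb E\rho}{4N}.$$

It follows that $\mathbb E[\rho1_{R_N}]\ge\frac14\mathbb E\rho$.

Let $g_j=\sqrt\rho\,1_{R_j}$. Then $g_0\ne0$ and $\|g_N\|\ge\frac12\|g_0\|$. The comparison along lines gives $E_jg_{j-1}\ge(\gamma/\sqrt3)\,g_j\ge g_j/(20N)$ at every point. Therefore

$$\|E_N\cdots E_1g_0\|\ge(20N)^{-N}\|g_N\|\ge\tfrac52\kappa\|g_0\|.$$

On the other hand, the bound on the support gives $\mathbb Eg_0\le\kappa\|g_0\|$. By Lemma 4 the left side is then at most $2\kappa\|g_0\|$, a contradiction. □

### 3.3 The graph and its rule

Set

$$\Omega=\{x\in\{-1,1\}^N:x_1=1\},\qquad D=|\Omega|=2^{N-1},\qquad L=ND.$$

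A vertex of $G$ is a triple $(w,\alpha,\xi)$ consisting of

- a tuple $w\in\mathcal T$,
- a weight vector $\alpha\in\{-L,\dots,L-1\}^N$, and
- a table $\xi$ in the box $B=\{0,\dots,D\}^\Omega$.

The *fiber* of $w$ is the set of vertices with first entry $w$. It has size $\Lambda=(2L)^N|B|$. Let $n=\Lambda|\mathcal T|$ be the number of vertices.

On each line of $\mathcal T$, fix an auxiliary graph of maximum degree at most $\Delta_0$ in which every set $A$ containing at most half of the line has at least $|A|$ boundary edges. Such expanders exist on any number of points, for an absolute constant $\Delta_0$. Let $\chi_i$ be the function on $\Omega$ given by $\chi_i(x)=x_i$.

The graph $G$ has three kinds of edges, each present whenever both endpoints exist.

1. A *table edge* changes one entry of $\xi$ by one.
2. A *transfer edge* increases $\alpha_i$ by one and replaces $\xi$ by $\xi-\chi_i$.
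3. An *exchange edge* joins $(w,\alpha,\xi)$ to $(w',\alpha,\xi)$, where $w$ and $w'$ are adjacent in the auxiliary graph of an $i$-line and $\alpha_i=0$.

Each vertex meets between $D$ and $2D$ table edges, and at most $(2+\Delta_0)N$ other edges. For large $N$, all degrees therefore lie between $D$ and $3D$.

The rule has one bit $\omega_z$ for each site $z$. The vertex $(w,\alpha,\xi)$ reads $y=(\omega_{w_1},\dots,\omega_{w_N})$, forms $x=y_1y\in\Omega$, and joins $X$ if

$$Z=y_1\Bigl(\langle\alpha,x\rangle+\xi(x)+\tfrac12\Bigr)>0. \tag{5}$$

Each bit is owned by one of its readers.

**Lemma 6.** *This rule is unbiased. Its reach, and the distance from any owner to a reader of its bits, are bounded by functions of $N$ alone. Its conductance is at most*

$$\phi_N=\frac{C}{LD\sqrt N},$$

*where $C$ is an absolute constant.*

*Proof.* The quantity $Z$ is never zero, and negating all bits negates it. So the rule is unbiased. A bit has at most $Q\Lambda$ readers, and a vertex owns at most $N$ bits. This bounds the reach.

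To bound the distance, it suffices to show that the readers of a bit induce a connected subgraph. Each fiber is connected by table and transfer edges. Exchange edges connect the fibers along each line. Finally, the tuples containing a given site satisfy (P) in their remaining coordinates. The proof of Lemma 4 then shows that a function on these tuples which is constant on every line is constant. So these tuples are connected through lines.

We now count cut edges. A sum of $m$ independent variables, each uniform on $2L$ consecutive integers, takes any given value with probability at most

$$\frac1{L\sqrt m}. \tag{6}$$

Indeed, each variable is a constant plus $r+Lb$, with $r$ uniform in $\{0,\dots,L-1\}$ and $b$ independently uniform in $\{0,1\}$. The sum of the $r$'s has the required residue modulo $L$ with probability $1/L$. The sum of the $b$'s then has the required value with probability at most $1/\sqrt m$.

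A transfer edge leaves (5) unchanged, so it is never cut.

A table edge that raises the entry at $x'$ is cut only if $x=x'$ and $\langle\alpha,x'\rangle+\xi(x')=-1$. The first event has probability $1/D$. By (6), the second holds for at most a $1/(L\sqrt N)$ fraction of the weight vectors. Summing over $w$, $\xi$ and the $D$ choices of $x'$, at most $n/(L\sqrt N)$ table edges are cut in expectation.

The endpoints of an exchange edge have the same value of $\langle\alpha,y\rangle$, and $Z$ differs from this value by at most $D+\frac12$. So the edge is cut only if $|\langle\alpha,y\rangle|\le D$. There are at most $N\Delta_0n/(2L)$ exchange edges. Applying (6) to the other $N-1$ weights, the expected number cut is at most

$$\frac{N\Delta_0n}{2L}\cdot\frac{2D+1}{L\sqrt{N-1}}=O\!\left(\frac n{L\sqrt N}\right).$$

The graph has at least $nD/2$ edges, and the bound on the conductance follows. □

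### 3.4 Small sets have large borders

For a function $\chi:\Omega\to\{-1,1\}$, let $B_\chi=\{\xi\in B:\xi-\chi\in B\}$. This box is obtained from $B$ by removing one end value in each coordinate. Hence $|B_\chi|=(D/(D+1))^D|B|\ge|B|/e$.

**Lemma 7.** *If $A\subseteq B$ has $t$ boundary edges in the grid on $B$, then the densities of $A$ in $B$ and in $B_\chi$ differ by at most $et/|B|$.*

*Proof.* Shrink one coordinate at a time. On a path with $D+1$ points, removing an endpoint changes the density of a set by at most $1/(D+1)$. It causes no change unless the path contains a boundary edge.

At each step we average this change over at least $(D+1)^{D-1}/e$ parallel paths. So the density changes by at most $e/|B|$ times the number of boundary edges in the current direction. Summing over the directions proves the lemma. □

**Lemma 8.** *Every set $S$ of at most $\kappa^2|\mathcal T|$ vertices of $G$ satisfies $|\partial(S)|\ge|S|/(44L)$.*

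*Proof.* Let $\rho(w)$ be the density of $S$ in the fiber of $w$. Let $\rho_i(w)$ be its density in the part of that fiber where $\alpha_i=0$. Let $c(w)$ be the number of edges of $\partial(S)$ inside the fiber. We claim that

$$\max_i|\rho(w)-\rho_i(w)|\le\frac{11L}{\Lambda}\,c(w). \tag{7}$$

Fix $w$ and $i$. For each $\alpha$, the vertices $(w,\alpha,\cdot)$ form a copy of $B$. Let $A(\alpha)$ be the density of $S$ in this copy, and let $t(\alpha)$ be the number of its table edges that lie in $\partial(S)$.

Let $\alpha'$ be obtained from $\alpha$ by increasing $\alpha_i$ by one. The transfer edges between the two copies match $B_{\chi_i}$ in the first to $B_{-\chi_i}$ in the second. Suppose that $z(\alpha)$ of them lie in $\partial(S)$. Applying Lemma 7 in both copies gives

$$|A(\alpha)-A(\alpha')|\le\frac e{|B|}\bigl(t(\alpha)+t(\alpha')+z(\alpha)\bigr).$$

Sum this along the $i$th coordinate, and average over the $(2L)^{N-1}$ values of the other coordinates. Each edge is counted at most twice, so

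$$|\rho(w)-\rho_i(w)|\le\frac{2e\,c(w)}{(2L)^{N-1}|B|}=\frac{4eL}{\Lambda}\,c(w).$$

The right side does not depend on $i$, and (7) follows.

Next, let $\sigma_i$ equal a median of $\rho_i$ on each $i$-line. Applying the expansion of the auxiliary graph to the level sets of $\rho_i$, we get on each $i$-line

$$\sum_w|\rho_i(w)-\sigma_i(w)|\le\sum_{\{w,w'\}}|\rho_i(w)-\rho_i(w')|,$$

where the second sum is over auxiliary edges. Each term on the right is at most $2L/\Lambda$ times the number of edges of $\partial(S)$ between the two fibers. Summing over all lines and directions, and adding (7), gives

$$\sum_w\max_i|\rho(w)-\sigma_i(w)|\le\frac{11L}{\Lambda}\,|\partial(S)|.$$

The function $\rho$ is nonzero on at most $|S|$ tuples. By Lemma 5, the left side is at least $\frac14\sum_w\rho(w)=|S|/(4\Lambda)$. □

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every sufficiently small $\phi>0$ there are constants $k$, $r$ and $\mu>0$, and arbitrarily large simple graphs $G$ of maximum degree at most $1/\phi$, such that*

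1. *$G$ has an unbiased local rule with reach $k$ and conductance at most $\phi$, in which each vertex reads $O(\log(1/\phi))$ bits, all owned within distance $r$, and*
2. *every nonempty set $S$ with $\mathrm{Vol}(S)\le\mu\,\mathrm{Vol}(G)$ has $\phi(S)\ge c\,\psi(\phi)$.*

*Proof.* We have $\phi_N=C/(N^{3/2}4^{N-1})$. Take the least $N$ with $\phi_N\le\phi$. When $\phi$ is small, $N$ is large, and

$$\phi\le5\phi_N,\qquad 3D\le1/\phi,\qquad \ln(e/\phi_N)\le2N.$$

The first claim is Lemma 6.

Put $\mu=\kappa^2/(3\Lambda)$. Since all degrees lie between $D$ and $3D$, a set with $\mathrm{Vol}(S)\le\mu\,\mathrm{Vol}(G)$ has at most $\kappa^2|\mathcal T|$ vertices. By Lemma 8, its conductance is at least $1/(132LD)$. Finally,

$$\psi(\phi)\le5\psi(\phi_N)\le\frac{5\sqrt2\,C}{LD},$$

which proves the second claim. □

The constants $k$ and $\mu$ stay fixed as the graphs grow. So the conductance bounds in Corollary 1 cannot be improved by more than a constant factor, even if the volume bound is replaced by an arbitrary function of $k$ and $\phi$. It follows that the order of $\psi$ in Theorem 1 is optimal. The same holds for the unbiased case of Theorem 2, since these rules satisfy its first hypothesis with a constant that does not grow with the graph.

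## 4. LOCAL IMPLEMENTATION

To find the community of $u$, compute $s(u)$ and search outward from $u$, accepting a neighbor $v$ when $s(v)=s(u)$. The random choices are stored as they are made, so that all evaluations are consistent. The search evaluates $s$ at no more than $k+1$ vertices.

Suppose that the rule is unbiased and that each vertex reads at most $m$ bits. Then the trials in Theorem 1 can be omitted by taking $F_u=f_u$. A round at $u$ involves at most $m$ coefficients, and the expected number of rounds is at most five.

The coefficients need not be computed exactly. Each is a conditional mean of a bounded variable. So $O(m^2/\eta^2)$ evaluations of $f_u$ estimate its square with mean absolute error at most $\eta/m$. Using these estimates changes the outcome of a round with probability at most $\eta$, and changes $s(u)$ with probability at most $5\eta$. The volume bound is unaffected, and the expected conductance rises by at most $10\eta$.

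For a known $\phi>0$, we take $\eta=\phi/10$. This gives expected conductance $O(\psi(\phi))$ from a random starting vertex, using $O(m^3/\phi^2)$ evaluations of the rule per round. None of these quantities depends on the size of the graph.

### 4.1 What remains open

Our results start from a given rule or distribution. They do not improve the approximation ratio for recovering a specified target community.

The graphs in Theorem 3 are not vertex-transitive, and their rule uses the coordinates $(w,\alpha,\xi)$ of each vertex. We do not know whether the factor $\sqrt{\log(1/\phi)}$ is also necessary for Cayley graphs in Corollary 2. The reach in Theorem 3 also grows very quickly as $\phi$ decreases. It would be useful to know the best possible loss as a function of $\phi$ and $k$ together.
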